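\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ascr}{\mathcal{A}}
\newcommand{\Cscr}{\mathcal{C}}
\newcommand{\Dscr}{\mathcal{D}}
\newcommand{\Fscr}{\mathcal{F}}
\newcommand{\Gscr}{\mathcal{G}}
\newcommand{\st}{\quad\text{subject to}\quad}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Nor}{Nor}
\DeclareMathOperator*{\minimize}{minimize}

\title{The codimension of the gap in gauge and perspective duality}
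\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gauge and perspective duality theorems of Aravkin, Burke, Drusvyatskiy, Friedlander, and MacPhee require one problem of the pair to be relatively strictly feasible. We determine how much of these theorems survives when both problems are merely feasible. For arbitrary closed gauges, strong duality holds for all data outside a rectifiable set of codimension three. At almost every point of that set, with respect to Hausdorff measure, we compute both optimal values. When the objective extends to a finite convex function, it follows that strong duality holds at almost every instance that violates both constraint qualifications. The gap has codimension at least four for semialgebraic problems of this kind, and for linear optimization over an arbitrary closed convex cone. For perspective duality the corresponding codimensions are two and three. Examples show that all of these codimensions are attained.
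\end{abstract}

\section{Introduction}

Duality theorems in convex optimization usually rest on a constraint qualification. Such a condition holds for almost all feasible data, but it can fail on a hypersurface. Even a one-parameter family of problems may therefore contain a member that violates it, however the family is perturbed. Since sensitivity analysis concerns families of problems, it is natural to ask how many parameters are needed before strong duality itself must break down. In this paper we answer the question for gauge duality, which originates with Freund~\cite{freund}, and for its extension to nonnegative convex functions.

Let $\kappa$ and $\rho$ be closed gauges on $\R^n$ and $\R^m$, and let $\sigma\ge0$. The gauge primal-dual pair is
\begin{align}
&\minimize_x\quad \kappa(x)\st \rho(b-Ax)\le\sigma, \tag{G$_p$}\label{Gp}\\
&\minimize_y\quad \kappa^\circ(A^Ty)\st \ip by-\sigma\rho^\circ(y)\ge1. \tag{G$_d$}\label{Gd}
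\end{align}
Denote the optimal values by $\nu_p$ and $\nu_d$. Aravkin et al.~\cite[Theorem 3.4]{abdfm}, following Friedlander, Mac\^edo, and Pong~\cite{fmp}, show that
\[
\nu_p\nu_d=1
\]
if both problems are feasible and one of them is relatively strictly feasible. They go on to interpret dual solutions as sensitivity measures, and to prove the same identity for general nonnegative convex functions \cite[Theorem 4.7]{abdfm}. The latter result is called \emph{perspective duality}. Yamanaka and Yamashita~\cite{yy} study duality for gauge problems with additional linear terms.

What is known in the absence of a constraint qualification comes mainly from conic optimization. Pataki and Tun\c{c}el~\cite{pt} and D\"ur, Jargalsaikhan, and Still~\cite{djs} prove that conic programs are generically well behaved. Schurr, Tits, and O'Leary~\cite{sto} show that a generic linear map admits no gap for any objective and right-hand side. For the semidefinite cone, Jiang and Sturmfels~\cite{js} show that the Zariski closure of the badly behaved maps is a hypersurface. Tun\c{c}el and Wolkowicz~\cite{tw} and Pataki~\cite{pataki} describe the structure of individual programs with a gap. These results do not decide whether a gap can be avoided throughout a family of problems. We know of no earlier sharp bound on the codimension of the data with a finite gap, even for semidefinite programs.

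\subsection{Approach}

We fix the functions and let the data $(A,b)$ range over $\R^N$, where $N:=m(n+1)$. Among the data for which both problems are feasible, let $\Dscr$ consist of those for which neither problem is relatively strictly feasible, and let $\Gscr$ consist of those with $\nu_p\nu_d\ne1$. The theorems of \cite{abdfm} give $\Gscr\subseteq\Dscr$ and leave strong duality undecided on $\Dscr$.

Our first goal is to measure $\Dscr$ and to determine what happens on it. Call a closed convex function \emph{extendable} if it agrees on its domain with a real-valued convex function on $\R^n$. Seminorms and polyhedral functions are extendable, and so are their restrictions to closed convex sets. The main result, Theorem~\ref{thm:main}, shows that $\Dscr$ has codimension at least three and gives formulas for $\nu_p$ and $\nu_d$ at almost every point of $\Dscr$. For extendable $\kappa$ these formulas yield strong duality. Our second goal, addressed in section~\ref{sec:persp}, is to treat perspective duality, where the objective is a nonnegative convex function $f$. The resulting lower bounds on the codimension are as follows.

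\begin{center}
\begin{tabular}{lcl}
\toprule
hypothesis & $\Dscr$ & $\Gscr$\\
\midrule
$\kappa$ arbitrary & 3 & 3\\
$\kappa$ extendable & 3 & measure zero in codimension 3\\
$\kappa$ extendable, $\kappa$ and $\rho$ semialgebraic & 3 & 4\\
$\kappa$ finite, $\sigma=0$ & 3 & 4\\
\midrule
$f$ arbitrary & 2 & 2\\
$f$ extendable & 2 & measure zero in codimension 2\\
$f$ finite & 2 & 3\\
\bottomrule
\end{tabular}
\end{center}

Except in the third row, nothing is assumed about the constraint function. Section~\ref{sec:examples} shows that each integer entry is attained, and that the second row cannot be improved to any codimension greater than three.

The proofs count the separating hyperplanes that certify membership in $\Dscr$. The use of a complementary pair of certificates goes back at least to \cite{tw}, and Jiang and Sturmfels~\cite{js} parametrize such pairs by the normal cycle of the semidefinite cone. Our additional observation is that feasibility of both problems confines the certificates to a thin part of the normal cycle. Lemma~\ref{lem:pairing} makes this precise without any smoothness or algebraic structure.

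\section{Notation and assumptions}

We use the terminology of Rockafellar~\cite{rock}. The Euclidean norm is $|\cdot|$, the indicator and support functions of a set $C$ are $\delta_C$ and $\delta_C^\star$, and $h'(d;x)$ is a one-sided directional derivative. For any function $h\colon\R^n\to\R\cup\{+\infty\}$, convex or not, and any $x\in\dom h$, put
\[
\partial h(x):=\{v\mid h(x')\ge h(x)+\ip v{x'-x}\ \ \forall x'\},
\qquad
L_h(x):=\spn\big(\partial h(x)-\partial h(x)\big).
\]
We set $L_h(x)=\{0\}$ wherever $h$ has no subgradient. For a closed convex cone $C$, let
\[
\Nor C:=\{(d,z)\in C\times C^\circ\mid |d|=1,\ \ip dz=0\}.
\]

\subsection{Gauge functions}

A gauge is a nonnegative sublinear function that vanishes at the origin. Its polar $\kappa^\circ$ is the support function of $\{\kappa\le1\}$. Throughout section~\ref{sec:gauge} we write
\[
H:=\{\kappa=0\},\quad K:=\cl\dom\kappa,\quad M:=\{\rho=0\},\quad S:=\{\rho\le\sigma\},\quad \varphi:=\delta_S^\star.
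\]
Then $\varphi=\sigma\rho^\circ$; for $\sigma=0$ this is the convention of \cite{abdfm}. The recession cone of $S$ is $M$, so $\dom\varphi\subseteq M^\circ$. We also use the standard identities
\[
K^\circ=\{\kappa^\circ=0\},\qquad H=(\dom\kappa^\circ)^\circ,\qquad
\partial\kappa(d)=\{\kappa^\circ\le1\}\cap d^\perp\quad(d\in H).
\]

\subsection{Rectifiable and negligible sets}

A set is \emph{$k$-rectifiable} if it can be covered by countably many Lipschitz images of subsets of $\R^k$. It is \emph{$k$-negligible} if its $k$-dimensional Hausdorff measure is zero. For $k<0$ both terms mean that the set is empty. A $(k-1)$-rectifiable set is $k$-negligible, and the product of a $j$-rectifiable and a $k$-rectifiable set is $(j+k)$-rectifiable.

A map is \emph{countably Lipschitz} if its domain is a countable union of sets on which it is Lipschitz. Such maps preserve both properties. Every function $h$ is countably Lipschitz on $\{x\mid\partial h(x)\neq\emptyset\}$, because it is $r$-Lipschitz on the set where it has a subgradient of norm at most $r$. The following standard facts are proved in Appendix~\ref{app:fubini}.

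\begin{lemma}[Products and sections]\label{lem:fubini}
Let $X$ be $j$-rectifiable.
\begin{enumerate}[\rm(a)]
\item If $Y$ is $k$-negligible, then $X\times Y$ is $(j+k)$-negligible.
\item Let $Y$ be $k$-rectifiable, and let $B\subseteq X\times Y$ belong to the $\sigma$-algebra generated by the analytic sets. If every section $\{y\mid(x,y)\in B\}$ is $k$-negligible, then $B$ is $(j+k)$-negligible.
\end{enumerate}
\end{lemma}

\subsection{Assumptions on the feasible region}

Define
\[
\Fscr_p:=b-S,\qquad \psi(y):=\ip by-\varphi(y)=\inf_{u\in\Fscr_p}\ip uy,\qquad \Fscr_d:=\{\psi\ge1\}.
\]
A point $x$ is \emph{primal feasible} if $x\in\dom\kappa$ and $Ax\in\Fscr_p$. A point $y$ is \emph{dual feasible} if $y\in\Fscr_d$ and $A^Ty\in\dom\kappa^\circ$. A problem is \emph{relatively strictly feasible} if its two inclusions can be met with both sets replaced by their relative interiors. Dual feasibility implies $0\notin\Fscr_p$, which is the standing assumption $\rho(b)>\sigma$ of \cite{abdfm}. We take the following result as known.

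\begin{theorem}[{\cite[Theorem 3.4]{abdfm}}]\label{thm:known}
If \eqref{Gp} and \eqref{Gd} are feasible, then $\nu_p$ and $\nu_d$ are positive and finite, and $\nu_p\nu_d\ge1$. Equality holds if, in addition, one of the problems is relatively strictly feasible.
\end{theorem}

\section{Dimension analysis for gauge duality}\label{sec:gauge}

\subsection{General counting framework}

A set $Z\subseteq\R^n\times\R^n$ is \emph{monotone} if $\ip{d-d'}{z-z'}\ge0$ for all $(d,z),(d',z')\in Z$. The next lemma joins two classical results. For $r=0$ it is Minty's parametrization of a monotone set~\cite{minty}. When $Z$ is the diagonal, it is the bound on singular sets of convex functions that goes back to Anderson and Klee~\cite{ak}; see also \cite{aa}.

\begin{lemma}[Pairing of singular directions]\label{lem:pairing}
Let $Z\subseteq\R^n\times\R^n$ be monotone, and let $h_1$ and $h_2$ be arbitrary functions on $\R^n$. The points $(d,z)\in Z$ at which the inner product has rank at least $r$ on $L_{h_1}(d)\times L_{h_2}(z)$ form an $(n-r)$-rectifiable set.
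\end{lemma}

\begin{proof}
To each such point attach $n\times r$ matrices $V^\pm$ with columns in $\partial h_1(d)$ and $U^\pm$ with columns in $\partial h_2(z)$, such that $(V^+-V^-)^T(U^+-U^-)$ is invertible. Fix one quadruple $(\bar V^\pm,\bar U^\pm)$ with this invertibility property. By Lindel\"of's theorem, it suffices to treat the points whose attached columns lie within $\epsilon$ of those of the fixed quadruple, where $\epsilon>0$ may depend on the quadruple. Put $V:=\bar V^+-\bar V^-$ and $U:=\bar U^+-\bar U^-$.

Let $(d,z)$ and $(d+\xi,z+\zeta)$ be two of these points. For $v\in\partial h_1(d)$ and $v'\in\partial h_1(d+\xi)$,
\[
\ip v\xi\le h_1(d+\xi)-h_1(d)\le\ip{v'}\xi.
\]
Take $v$ from $V^+$ at the first point and $v'$ from the same column of $V^-$ at the second, and then exchange the signs. Together with the same argument for $h_2$, this gives
\begin{equation}\label{eq:small}
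\|V^T\xi\|_\infty\le2\epsilon|\xi|,\qquad \|U^T\zeta\|_\infty\le2\epsilon|\zeta|.
\end{equation}
Let the columns of $W$ be a basis of $\ker V^T$, so that $B:=[\,U\ \ W\,]$ is invertible. Split $\alpha:=B^{-1}\xi$ and $\beta:=B^T\zeta$ into blocks of lengths $r$ and $n-r$. Then $\alpha_1=(V^TU)^{-1}V^T\xi$ and $\beta_1=U^T\zeta$. For small $\epsilon$, \eqref{eq:small} therefore gives $|\alpha_1+\beta_1|^2\le\frac12(|\alpha|^2+|\beta|^2)$. Since $\ip\alpha\beta=\ip\xi\zeta\ge0$, we obtain
\[
|\alpha_2+\beta_2|^2=|\alpha+\beta|^2-|\alpha_1+\beta_1|^2\ge\tfrac12(|\alpha|^2+|\beta|^2).
\]
Thus a fixed linear map into $\R^{n-r}$ has a Lipschitz inverse on the points under consideration.
\end{proof}

\begin{corollary}\label{cor:count}
Let $h$ and $h_2$ be functions on $\R^n$, and let $C\subseteq\R^n$ be a closed convex cone.
\begin{enumerate}[\rm(a)]
\item The set $\{d\mid\dim L_h(d)\ge r\}$ is $(n-r)$-rectifiable.
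\item If $h$ is positively homogeneous, the unit vectors in this set form an $(n-1-r)$-rectifiable set.
\item The set $\Nor C$ is $(n-1)$-rectifiable. If $h$ is positively homogeneous, the points $(d,z)\in\Nor C$ at which $L_h(d)$ is not orthogonal to $L_{h_2}(z)$ form an $(n-2)$-rectifiable set.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a). Apply Lemma~\ref{lem:pairing} to the diagonal.

Part (b). The case $r=0$ is clear. Let $\tilde h$ be the sum of $h$ and the indicator of the unit sphere. If $|d|=1$ and $\partial h(d)\ne\emptyset$, then $\partial\tilde h(d)\supseteq\partial h(d)+\R_+d$, so $L_{\tilde h}(d)\supseteq L_h(d)+\R d$. By homogeneity, every $v\in\partial h(d)$ satisfies $\ip vd=h(d)$, so $L_h(d)\perp d$. Now apply (a) to $\tilde h$.

Part (c). The set $\Nor C$ is monotone. Put $\tilde h_2:=h_2+\delta_{C^\circ}$. If $(d,z)\in\Nor C$ and $\partial h_2(z)\ne\emptyset$, then $L_{\tilde h_2}(z)\supseteq L_{h_2}(z)+\R d$. The first claim follows from Lemma~\ref{lem:pairing} applied to $\tilde h$ and $\tilde h_2$, with $h=h_2=0$ and $r=1$. For the second, choose $v\in L_h(d)$ and $u\in L_{h_2}(z)$ with $\ip vu\ne0$. Since $\ip vd=0$, the inner products of $(d,v)$ with $(d,u)$ form an invertible triangular matrix. The lemma then applies with $r=2$.
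\end{proof}

We now pass from vectors to problem data. Let $\Cscr$ be a set of quadruples $\omega=(d,z,y,e)\in\R^{2n}\times\R^{2m}$ with $|d|=|y|=1$ and $\ip dz=\ip ye=0$. Given a countably Lipschitz function $\eta\colon\Cscr\to\R$, define the affine spaces
\[
\Ascr(\omega):=\{(A,b)\mid Ad=-e,\ A^Ty=z,\ \ip by=\eta(\omega)\}.
\]
Let the columns of $R(d)$ and $T(y)$ be orthonormal bases of $d^\perp$ and $y^\perp$, chosen to be Lipschitz on each piece of a finite Borel partition of the spheres. Then $\Ascr(\omega)$ has dimension $n(m-1)$ and is parametrized by
\begin{equation}\label{eq:chart}
\Phi(\omega,B,u):=\big(yz^T-ed^T+T(y)BR(d)^T,\ \ \eta(\omega)y+T(y)u\big),
\end{equation}
where $B\in\R^{(m-1)\times(n-1)}$ and $u\in\R^{m-1}$. The map $\Phi$ is countably Lipschitz. Together with Lemma~\ref{lem:fubini}(a), this proves the following.

\begin{lemma}[From vectors to data]\label{lem:chart}
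If $\Cscr$ is $s$-rectifiable, then $\bigcup_{\omega\in\Cscr}\Ascr(\omega)$ is $(s+n(m-1))$-rectifiable, and the matrices $A$ that occur in it form an $(s+(m-1)(n-1))$-rectifiable set. The same statements hold with ``negligible'' in place of ``rectifiable.''
\end{lemma}

In particular, $s=n+m-r$ corresponds to codimension $r$ in $\R^N$.

\subsection{Certificates of degeneracy}

\begin{lemma}[Certificates]\label{lem:cert}
If $(A,b)\in\Dscr$, there are unit vectors $d$ and $y$ such that
\begin{equation}\label{eq:cert}
d\in H,\qquad e:=-Ad\in M,\qquad z:=A^Ty\in K^\circ,\qquad \psi(y)\ge0.
\end{equation}
For any data, if \eqref{eq:cert} holds and $x$ and $\bar y$ are primal and dual feasible, then $w:=b-Ax$ and $q:=A^T\bar y$ satisfy
\begin{equation}\label{eq:align}
\begin{gathered}
\ip xz=0,\qquad w\in\partial\varphi(y),\qquad\psi(y)=0,\\
\ip dz=\ip ey=\ip dq=\ip e{\bar y}=0,\qquad\ip xq\ge1.
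\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
The sets $A\dom\kappa$ and $\Fscr_p$ have disjoint relative interiors, so a unit vector $y$ separates them \cite[Theorems 6.6 and 11.3]{rock}. Because the first set is a cone, we obtain $A^Ty\in K^\circ$ and $\psi(y)\ge0$.

Separating $\dom\kappa^\circ$ from $A^T\Fscr_d$ in the same way gives a unit vector $d\in H$ with $\ip{Ad}{\cdot}\ge0$ on $\Fscr_d$. Since $\Fscr_d+\{\psi\ge0\}\subseteq\Fscr_d$, this inequality also holds on $\{\psi\ge0\}$, which is the dual cone of $\Fscr_p$. Hence $Ad$ lies in the closed cone generated by $\Fscr_p$. As $0\notin\Fscr_p$, that cone is $(-M)\cup\bigcup_{\lambda>0}\lambda\Fscr_p$ \cite[Theorem 9.6]{rock}. If $Ad\in\lambda\Fscr_p$, then $d/\lambda$ is feasible with value zero, contrary to Theorem~\ref{thm:known}. Thus $-Ad\in M$.

For the second claim, write
\[
0\le\psi(y)=\ip xz+\big[\ip wy-\varphi(y)\big],\qquad
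0=\ip dz+\ip ey,\qquad 0=\ip dq+\ip e{\bar y}.
\]
All six terms on the right-hand sides are nonpositive, so all of them vanish. Finally, $\ip xq=\ip{Ax}{\bar y}\ge\psi(\bar y)\ge1$.
\end{proof}

Under \eqref{eq:cert}, if $x$ is feasible then so is $x+td$ for $t\ge0$, and $\kappa(x+td)$ is nonincreasing in $t\in\R$. Homogeneity gives
\begin{equation}\label{eq:ray}
\nu_p\le\inf_{t\in\R}\kappa(x+td)=\kappa'(d;x).
\end{equation}

\subsection{Proof of gauge duality without a constraint qualification}

\begin{theorem}[Gauge duality]\label{thm:main}
Let $\kappa$ and $\rho$ be arbitrary closed gauges, and let $\sigma\ge0$.
\begin{enumerate}[\rm(a)]
\item {\rm(Degenerate data)} The set $\Dscr$, and hence $\Gscr$, is $(N-3)$-rectifiable. For every fixed $b$, the set $\{A\mid(A,b)\in\Dscr\}$ is $(mn-3)$-rectifiable. The matrices $A$ for which $(A,b)\in\Dscr$ for some $b$ and some $\sigma$ form an $(mn-2)$-rectifiable set.
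\item {\rm(Optimal values)} For all $(A,b)\in\Dscr$ outside an $(N-3)$-negligible set, the primal feasible set is a line or half-line with a unit direction $d\in H$, and every primal feasible $x$ satisfies
\[
\nu_p=\kappa'(d;x)\qquad\text{and}\qquad 1/\nu_d=\sup_{q\in\partial\kappa(d)}\ip xq.
\]
\item {\rm(Strong duality)} If $\kappa$ is extendable, then $\Gscr$ is $(N-3)$-negligible.
\item {\rm(Codimension four)} The set $\Gscr$ is $(N-4)$-rectifiable if $\kappa$ is extendable and both gauges are semialgebraic, and also if $\kappa$ is finite and $\sigma=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $d\in H$, $z\in K^\circ$, $y\in\dom\varphi$, and $e\in M$, define the subspaces
\begin{align*}
F(z)&:=\spn(K\cap z^\perp)=L_{\delta_{K^\circ}}(z), & P(y)&:=L_\varphi(y),\\
G(d)&:=\spn\partial\kappa(d)=L_\kappa(d), & E(e)&:=\spn(\dom\varphi\cap e^\perp)\subseteq L_{\delta_M}(e).
\end{align*}
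Let
\begin{align*}
Z&:=\{(d,z)\in\Nor H\mid z\in K^\circ,\ G(d)\not\perp F(z)\},\\
\Cscr&:=\{(d,z,y,e)\in Z\times\Nor M^\circ\mid\partial\varphi(y)\ne\emptyset\},
\end{align*}
and take $\eta(\omega):=\varphi(y)$. By Corollary~\ref{cor:count}(c), $Z$ is $(n-2)$-rectifiable and $\Cscr$ is $(n+m-3)$-rectifiable. Note that \eqref{eq:cert} holds whenever $\omega\in\Cscr$ and $(A,b)\in\Ascr(\omega)$.

\smallskip
Part (a). Let $(A,b)\in\Dscr$, and use the notation of Lemma~\ref{lem:cert}. By \eqref{eq:align}, we have $x\in F(z)$, $q\in G(d)$, and $\ip xq\ne0$. Hence $\omega:=(d,z,y,e)$ belongs to $\Cscr$, and $(A,b)\in\Ascr(\omega)$. Lemma~\ref{lem:chart} gives the first claim. It also gives the third, because $Z\times\Nor M^\circ$ depends on neither $b$ nor $\sigma$.

Now fix $b$. The indicator of the cone $\{\psi\ge0\}$ has the subgradients $0$ and $-Ax$ at $y$, and $\delta_M$ has the subgradients $0$ and $\bar y$ at $e$. Since $\ip{Ax}{\bar y}\ne0$, Corollary~\ref{cor:count}(c) confines $(y,e)$ to an $(m-2)$-rectifiable set that does not depend on $A$. The second claim follows from Lemma~\ref{lem:chart} with $s=n+m-4$.

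\smallskip
Part (b). For $\omega\in\Cscr$, write
\[
i:=\dim F(z),\qquad j:=\dim G(d),\qquad k:=\dim P(y),\qquad l:=\dim E(e).
\]
We discard one negligible set of data in each of the first two steps, and compute the optimal values in the third.

\emph{Step 1: the data for a fixed certificate.} For $(A,b)\in\Ascr(\omega)$, consider the linear map
\[
\Lambda\colon F(z)\times P(y)\to y^\perp,\qquad\Lambda(\xi,\zeta):=A\xi+\zeta.
\]
We claim that, for almost every $(A,b)\in\Ascr(\omega)$, feasibility of both problems implies that
\begin{equation}\label{eq:generic}
\Lambda\text{ is surjective}\qquad\text{and}\qquad j+l\ge n+1.
\end{equation}
Fix $A$ and some $w_0\in\partial\varphi(y)$. Within $\Ascr(\omega)$, the vector $b$ ranges over $w_0+y^\perp$. By \eqref{eq:align}, feasibility puts $b=Ax+w$ in $w_0+\operatorname{range}\Lambda$. This is a null subset of $w_0+y^\perp$ unless $\Lambda$ is surjective.

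Next, \eqref{eq:align} shows that $y$ and $\bar y$ are linearly independent elements of $E(e)$, and that $A^T$ maps both into $G(d)$. Hence the map
\[
E(e)\cap y^\perp\to d^\perp/G(d)
\]
induced by $A^T$ is not injective. By \eqref{eq:chart}, $A^T$ agrees with $R(d)B^TT(y)^T$ on $E(e)\cap y^\perp$. The induced map is therefore a linear function of $B$, and it ranges over all linear maps between these two spaces. Their dimensions are $l-1$ and $n-1-j$. If $j+l\le n$, the induced map is thus injective for almost every $B$. This proves the claim.

By Lemma~\ref{lem:fubini}(b), the triples $(\omega,B,u)$ for which both problems are feasible and \eqref{eq:generic} fails form an $(N-3)$-negligible set. We discard its image under $\Phi$. (Measurability, here and in Step 2, is checked in Appendix~\ref{app:meas}.) Since $(d,e)$ is a nonzero element of $\ker\Lambda$, condition \eqref{eq:generic} implies
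\begin{equation}\label{eq:dims}
i+k\ge m\qquad\text{and}\qquad j+l\ge n+1.
\end{equation}

\emph{Step 2: the certificates that satisfy \eqref{eq:dims}.} The cone $K^\circ\cap d^\perp$ contains $z$ and is contained in $\partial\kappa(d)$. Let $h_d$ be its indicator, regarded as a function on $G(d)$. The projection onto $G(d)$ of any element of $K\cap z^\perp$ lies in $\partial h_d(z)$. Because $(d,z)\in Z$, it follows that $\dim L_{h_d}(z)\ge1$. Let $\varphi_e$ be the restriction of $\varphi$ to $E(e)$. We claim that all $\omega\in\Cscr$ that satisfy \eqref{eq:dims}, apart from an $(n+m-3)$-negligible set, also satisfy
\begin{equation}\label{eq:regular}
i+k=m,\qquad\dim L_{h_d}(z)=1,\qquad L_{\varphi_e}(y)=\{0\}.
\end{equation}

Fix the values of $i,j,k,l$. By Corollary~\ref{cor:count}(a) and (b), the vectors $d,e,z,y$ lie in rectifiable sets of the respective dimensions
\[
n-1-j,\qquad m-l,\qquad n-i,\qquad m-1-k.
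\]
If either inequality in \eqref{eq:dims} is strict, these dimensions sum to at most $n+m-4$, and all such $\omega$ form a negligible set. Suppose then that both are equalities. In this case $(d,e)$ lies in an $(m-2)$-rectifiable set and $(z,y)$ lies in an $(n-1)$-rectifiable set.

Fix $(d,e)$, and apply Corollary~\ref{cor:count} within the spaces $G(d)$ and $E(e)$. The vector $z$ lies in a $(j-1)$-rectifiable set, and in a $(j-2)$-rectifiable set if $\dim L_{h_d}(z)\ge2$. The unit vector $y$ lies in an $(l-1)$-rectifiable set, and in an $(l-2)$-rectifiable set if $L_{\varphi_e}(y)\ne\{0\}$. The pairs $(z,y)$ that violate \eqref{eq:regular} therefore form a rectifiable set of dimension $j+l-3=n-2$, which is $(n-1)$-negligible. The claim follows from Lemma~\ref{lem:fubini}(b).

We discard the spaces $\Ascr(\omega)$ for the exceptional $\omega$. Their union is $(N-3)$-negligible by Lemma~\ref{lem:chart}.

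\emph{Step 3: the optimal values.} Every remaining $(A,b)\in\Dscr$ has a certificate that satisfies \eqref{eq:generic} and \eqref{eq:regular}. The kernel of $\Lambda$ is then the line spanned by $(d,e)$. If $x$ and $x'$ are primal feasible, then $(x-x',Ax'-Ax)$ lies in this kernel by \eqref{eq:align}. The feasible set is thus a line or half-line in $x+\R d$, and equality holds in \eqref{eq:ray}. This is the formula for $\nu_p$.

Put $\beta:=\sup\{\ip xv\mid v\in\partial\kappa(d)\}\le\kappa(x)$. If $\bar y$ is dual feasible and $q=A^T\bar y$, then $\ip xq\ge1$ forces $\kappa^\circ(q)>0$, and $q/\kappa^\circ(q)\in\partial\kappa(d)$. Hence $\beta\ge1/\nu_d>0$.

For the reverse inequality, we first show that
\begin{equation}\label{eq:slab}
\{v\in G(d)\mid0<\ip xv<\beta\}\subseteq\partial\kappa(d)+\R z.
\end{equation}
Suppose that $v\in G(d)$ lies outside the convex set on the right. Then there is a nonzero $a\in G(d)$ such that $\ip a\cdot\le\ip av$ on that set. The set contains the cone $(K^\circ\cap d^\perp)+\R z$, so $a\in\partial h_d(z)$. The projection of $x$ onto $G(d)$ is also a nonzero element of $\partial h_d(z)$. By \eqref{eq:regular}, $a$ is a multiple of this projection. A positive multiple gives $\ip xv\ge\beta$. A negative multiple gives $\ip xv\le0$, because $0\in\partial\kappa(d)$. This proves \eqref{eq:slab}.

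Given $t\in(0,\beta)$, let $\hat y$ be the positive multiple of $\bar y$ with $\ip x{A^T\hat y}=t$. By \eqref{eq:slab} and $\kappa^\circ(z)=0$,
\[
\kappa^\circ\big(A^T(\hat y+sy)\big)\le1\qquad\text{for all large }s.
\]
By \eqref{eq:regular}, the only subgradient of $\varphi_e$ at $y$ is the projection of $w=b-Ax$ onto $E(e)$. Hence $\varphi_e$ is differentiable at $y$ with this gradient \cite[Theorem 25.1]{rock}. Since $\hat y\in E(e)$ and $\ip by=\varphi(y)$,
\[
\psi(\hat y+sy)=\ip b{\hat y}-s\big[\varphi(y+\hat y/s)-\varphi(y)\big]\ \longrightarrow\ \ip{b-w}{\hat y}=t
\qquad(s\to\infty).
\]
Dividing $\hat y+sy$ by $\psi(\hat y+sy)$ produces dual feasible points, and shows that $\nu_d\le1/t$. Letting $t\uparrow\beta$ gives $\nu_d=1/\beta$.

\smallskip
Part (c). Let $\kappa_0$ be a finite convex function that agrees with $\kappa$ on $\dom\kappa$, and let $d$ and $x$ be as in (b). The half-line $d+\R_+x$ lies in $\dom\kappa$, and $\partial\kappa_0(d)\subseteq\partial\kappa(d)$. By \cite[Theorem 23.4]{rock},
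\[
\nu_p=\kappa_0'(d;x)=\max_{q\in\partial\kappa_0(d)}\ip xq\le1/\nu_d.
\]
Thus $\Gscr$ is contained in the exceptional set of (b).

\smallskip
Part (d). In the first case, $\Gscr$ is semialgebraic by the Tarski--Seidenberg theorem, and so it is a finite union of smooth manifolds. By (c), each has dimension at most $N-4$.

In the second case, $z=0$ and $\varphi=\delta_{M^\circ}$. Let $(A,b)\in\Gscr$, use the notation of Lemma~\ref{lem:cert}, and scale $\bar y$ so that $\ip b{\bar y}=1$. Suppose that $\dim G(d)=1$ and $L_\varphi(y)\perp L_{\delta_M}(e)$. The last two spaces contain $w$ and $\bar y$, respectively, so $\ip xq=\ip{b-w}{\bar y}=1$. Since $\kappa$ is finite and $\partial\kappa(d)\subseteq\R q$, inequality \eqref{eq:ray} gives
\[
\nu_p\le\max\{t\mid\kappa^\circ(tq)\le1\}=1/\kappa^\circ(q)\le1/\nu_d,
\]
a contradiction. Hence either $\dim G(d)\ge2$, which confines $(d,0)$ to an $(n-3)$-rectifiable set, or $L_\varphi(y)\not\perp L_{\delta_M}(e)$, which confines $(y,e)$ to an $(m-2)$-rectifiable set. In both cases $\omega$ lies in an $(n+m-4)$-rectifiable subset of $\Cscr$, and Lemma~\ref{lem:chart} completes the proof.
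\end{proof}

\subsection{Parametric families, multipliers, and conic programs}

The first corollary answers the question raised in the introduction.

\begin{corollary}[Parametric families]\label{cor:families}
Let $\gamma\colon\R^s\to\R^N$ be a locally Lipschitz family of data. Suppose that $s\le2$, or that $s=3$ and $\kappa$ is extendable. For almost every $\Delta\in\R^N$, the identity $\nu_p\nu_d=1$ holds at every member of the family $\gamma+\Delta$ for which both problems are feasible.
\end{corollary}

\begin{proof}
The shifts to be excluded form the set $\Gscr-\gamma(\R^s)$. By Theorem~\ref{thm:main}, $\Gscr$ is $(N-s)$-negligible, so this set is Lebesgue null by Lemma~\ref{lem:fubini}(a).
\end{proof}

The sensitivity interpretation of \cite[Theorem 3.5]{abdfm} also carries over, except that the solution sets may now be empty. The value functions introduced there are
\begin{align*}
p(u)&:=\inf\{-\lambda\mid\lambda\ge0,\ \kappa(w)\le1,\ \rho(\lambda b-Aw+u)\le\sigma\lambda\},\\
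v_d(t,\theta)&:=\inf\{\kappa^\circ(A^Ty+t)\mid\psi(y)\ge1+\theta\}.
\end{align*}

\begin{corollary}[Multipliers and sensitivity]
Suppose that both problems are feasible and that $(A,b)$ lies outside the set $\Gscr$ bounded in Theorem~\ref{thm:main}. Then $\partial p(0)$ is the solution set of \eqref{Gd}, and $\partial v_d(0,0)=\{\nu_d\,(x,1)\mid x\text{ solves }\eqref{Gp}\}$.
\end{corollary}

\begin{proof}
By the computation in \cite[section 3.2]{abdfm}, $p^\star(y)=\kappa^\circ(A^Ty)+\delta_{\Fscr_d}(y)$. Likewise, $v_d^\star(w,\lambda)$ equals $-\lambda$ on the feasible set that defines $p(0)$, and $+\infty$ elsewhere. Strong duality gives $-p(0)=1/\nu_p=\nu_d=v_d(0,0)$. Both claims now follow from the Fenchel--Young equality.
\end{proof}

\begin{corollary}[Conic programs]
Fix a closed convex cone $M\subseteq\R^m$ and a vector $c\in\R^n$. The data $(A,b)$ for which
\[
\inf\{\ip cx\mid b-Ax\in M\}\qquad\text{and}\qquad\sup\{\ip by\mid A^Ty=c,\ y\in M^\circ\}
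\]
are finite and different form an $(N-4)$-rectifiable set.
\end{corollary}

\begin{proof}
The set is empty if $c=0$. Otherwise choose $x_0$ with $\ip c{x_0}=1$. The invertible linear map $(A,b)\mapsto(A,b+kAx_0)$ adds $k$ to both values. Letting $k$ range over the integers, we may assume that both values are positive. They then equal $\nu_p$ and $1/\nu_d$ for $\kappa=\max\{\ip c\cdot,0\}$, $\rho=\dist(\cdot,M)$, and $\sigma=0$. Apply Theorem~\ref{thm:main}(d).
\end{proof}

\section{Perspective duality}\label{sec:persp}

Let $f$ and $g$ be nonnegative closed proper convex functions on $\R^n$ and $\R^m$, and let $\sigma>\inf g$. The perspective pair is
\begin{align}
&\minimize_x\quad f(x)\st g(b-Ax)\le\sigma,\tag{N$_p$}\label{Np}\\
&\minimize_{y,\alpha,\mu}\quad f^\sharp(A^Ty,\alpha)\st\ip by-\sigma g^\sharp(y,\mu)+\alpha+\mu\ge1,\tag{N$_d$}\label{Nd}
\end{align}
where
\[
f^\sharp(z,\alpha):=\inf\{\lambda>0\mid\ip zx+\alpha\le\lambda f(x)\ \ \forall x\}
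\]
is the polar of the closed perspective $f^\pi$. In this section, $\nu_p$, $\nu_d$, $\Dscr$, and $\Gscr$ refer to this pair. With $f^\infty$ and $g^\infty$ denoting recession functions, we set
\[
H:=\{f^\infty=0\},\quad M:=\{g^\infty=0\},\quad S:=\{g\le\sigma\},\quad\varphi:=\delta_S^\star,\quad\chi:=\delta_{\dom f}^\star.
\]

\subsection{Certificates via lifting}

Aravkin et al.~\cite[section 4.2]{abdfm} show that \eqref{Np} and \eqref{Nd} have the same values and feasibility properties as the gauge pair with objective $f^\pi(x,\lambda)$, constraint gauge $(w,s,\tau)\mapsto g^\pi(w,\tau)+\delta_{\{0\}}(s)$, linear map $(x,\lambda)\mapsto(Ax,\lambda,0)$, and right-hand side $(b,1,1)$. These lifted data are too special for Theorem~\ref{thm:main} to be of use, but Lemma~\ref{lem:cert} applies to them.

\begin{lemma}[Perspective certificates]\label{lem:pcert}
If $(A,b)\in\Dscr$, there are $(d,z,y,e)\in\Nor H\times\Nor M^\circ$ and $\mu\in\R$ such that $Ad=-e$, $A^Ty=z$, and
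\begin{equation}\label{eq:pcert}
\ip by=\chi(z)+\varphi(y),\qquad\varphi(y)=\sigma g^\sharp(y,\mu)-\mu.
\end{equation}
Every primal feasible $x$ satisfies $x\in\partial\chi(z)$ and $b-Ax\in\partial\varphi(y)$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:cert} gives nonzero certificates $(d,\lambda)$ and $(y,\alpha,\mu)$ for the lifted pair. The first satisfies $\lambda=0$, $d\in H$, and $e:=-Ad\in M$. With $z:=A^Ty$, the second satisfies $f^\sharp(z,\alpha)=0$ and the first inequality in
\[
\ip by\ge-\alpha+\big[\sigma g^\sharp(y,\mu)-\mu\big]\ge\chi(z)+\varphi(y)\ge\ip xz+\ip{b-Ax}y=\ip by.
\]
The other two inequalities hold term by term. Indeed, $f^\sharp(z,\alpha)=0$ means that $\chi(z)\le-\alpha$, and
\begin{equation}\label{eq:gsharp}
\ip yw+\mu\le g(w)\,g^\sharp(y,\mu)\qquad(w\in\dom g).
\end{equation}
Equality must hold throughout. This gives $\alpha=-\chi(z)$, the identities \eqref{eq:pcert}, and the two subgradient inclusions.

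If $y=0$, then $\alpha=0$ and $\mu=\sigma g^\sharp(0,\mu)$. Applying \eqref{eq:gsharp} at a point with $g(w)<\sigma$ gives $\mu=0$, which is impossible. We may therefore rescale so that $|d|=|y|=1$. Since $\dom f+H\subseteq\dom f$ and $S+M\subseteq S$, we have $z\in H^\circ$ and $y\in M^\circ$. The nonpositive numbers $\ip dz$ and $\ip ey$ sum to zero, so both vanish.
\end{proof}

\subsection{Proof of perspective duality without a constraint qualification}

We need a theorem of Caravenna and Daneri~\cite{cd}. Let $h\colon\R^n\to\R$ be convex and differentiable, and call the convex sets on which $\nabla h$ takes a given value its \emph{faces}. Their theorem states that, when Lebesgue measure is disintegrated along the faces, the conditional measure on almost every face is equivalent to the Hausdorff measure of the dimension of that face. In particular, a Lebesgue measurable set is null if, for each $k\ge0$, it meets every $k$-dimensional face in a $k$-negligible set.

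\begin{theorem}[Perspective duality]\label{thm:persp}
The following statements hold for the pair \eqref{Np} and \eqref{Nd}.
\begin{enumerate}[\rm(a)]
\item {\rm(Degenerate data)} The set $\Dscr$, and hence $\Gscr$, is $(N-2)$-rectifiable.
\item {\rm(Strong duality)} If $f$ is extendable, then $\Gscr$ is $(N-2)$-negligible.
\item {\rm(Codimension three)} The set $\Gscr$ is $(N-3)$-rectifiable if $f$ is extendable and $f$ and $g$ are semialgebraic, and also if $f$ is finite.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a). The certificates of Lemma~\ref{lem:pcert} form an $(n+m-2)$-rectifiable set, on which $\eta:=\chi(z)+\varphi(y)$ is countably Lipschitz. Apply Lemma~\ref{lem:chart}.

\smallskip
Part (b). For $d\in H$, let $W(d):=\spn(H^\circ\cap d^\perp)$, and let $\chi_d$ be the restriction of $\chi$ to $W(d)$. We first show that $\nu_p\nu_d=1$ whenever the certificate satisfies
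\begin{equation}\label{eq:smooth}
L_{\chi_d}(z)=\{0\}.
\end{equation}
Let $x$ be feasible, and let $f_0$ be a finite convex function that agrees with $f$ on $\dom f$. For $t\ge0$, the point $x+td$ is feasible and $f_0(x+td)$ is nonincreasing in $t$. By convexity, it is nonincreasing on all of $\R$. The convex function $f_1(u):=\inf_{t\in\R}f_0(u+td)$ therefore satisfies $f_1(x)\ge\nu_p$. It never equals $+\infty$, so it is finite everywhere. Any $q\in\partial f_1(x)$ is orthogonal to $d$ and satisfies
\begin{equation}\label{eq:minorant}
f(u)\ge\nu_p+\ip q{u-x}\qquad\forall u.
\end{equation}
Since $f$ is bounded on $x+H$, this inequality gives $q\in H^\circ$. Thus $q\in W(d)$.

By \eqref{eq:smooth}, $\chi_d$ is differentiable at $z$, and its gradient is the projection of $x$ onto $W(d)$. Hence $\chi(sz-q)-s\chi(z)\to-\ip qx$ as $s\to\infty$. Fix $t\in(0,\nu_p)$, and insert the bound $\ip qu\ge s\ip zu-\chi(sz-q)$ into \eqref{eq:minorant}. For large $s$, we obtain
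\[
f(u)\ge s\ip zu+t-s\chi(z)\qquad\forall u\in\dom f,
\]
so that $f^\sharp(sz,t-s\chi(z))\le1$. By \eqref{eq:pcert}, the point $t^{-1}(sy,\,t-s\chi(z),\,s\mu)$ is dual feasible, and its value is at most $1/t$. Letting $t\uparrow\nu_p$ gives $\nu_p\nu_d=1$.

It remains to bound the set on which \eqref{eq:smooth} fails. The gradient of $\frac12\dist^2(\cdot,H^\circ)$ is the projection $\Pi$ onto $H$. By Moreau's decomposition, the faces of this function are the sets $d+(H^\circ\cap d^\perp)$ with $d\in H$. Consider
\[
B:=\{d+z\mid d\in H,\ z\in H^\circ\cap d^\perp,\ L_{\chi_d}(z)\ne\{0\}\},
\]
which is an analytic set (Appendix~\ref{app:meas}). By Corollary~\ref{cor:count}(a), applied in $W(d)$, it meets each $k$-dimensional face in a $(k-1)$-rectifiable set. The theorem of Caravenna and Daneri shows that $B$ is Lebesgue null. Since $B$ is invariant under positive scaling, its unit vectors form an $(n-1)$-negligible set. The map $v\mapsto(\Pi v,v-\Pi v)/|\Pi v|$ is locally Lipschitz where $\Pi v\ne0$, so \eqref{eq:smooth} fails only on an $(n-1)$-negligible subset of $\Nor H$. Lemmas~\ref{lem:fubini}(a) and~\ref{lem:chart} give the result.

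\smallskip
Part (c). The semialgebraic case follows from (b) as in Theorem~\ref{thm:main}(d). If $f$ is finite, then $z=0$, and \eqref{eq:smooth} can fail only if $W(d)=L_{\delta_H}(d)$ is nonzero. By Corollary~\ref{cor:count}(b), this confines $d$ to an $(n-2)$-rectifiable set. Apply Lemma~\ref{lem:chart} with $s=n+m-3$.
\end{proof}

\section{Examples: sharpness of the bounds}\label{sec:examples}

Weak duality extends to asymptotically feasible sequences. If $\kappa(x_k)=\tau$ and $\dist(b-Ax_k,S)\to0$, then every dual feasible $y$ satisfies $\tau\kappa^\circ(A^Ty)\ge\ip{Ax_k}y\ge1-o(1)$, and so $\nu_d\ge1/\tau$. By lifting, the same bound holds for the perspective pair.

Examples~\ref{ex:three}, \ref{ex:four}, and \ref{ex:persp} adapt two textbook sources of duality gaps, namely the geometric mean \cite[section 30]{rock} and a plane tangent to the second-order cone. What matters here is the dimension of the resulting families. Appending variables fixed at zero and unconstrained residuals carries each gap to larger $n$ and $m$ with the same codimension.

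\subsection{Semialgebraic gauges}

\begin{example}[Codimension three]\label{ex:three}
Let $n=3$, $m=2$, $\rho=|\cdot|$, $\sigma=0$, and
\[
\kappa(x)=\max\{x_2,\ 2x_2-\sqrt{x_1x_3}\}\quad\text{on }\R^3_+,
\]
with $\kappa=+\infty$ elsewhere. Take $A=[\,0\ \ a\ \ a'\,]$ and $b=\tau a$, where $a$ and $a'$ are linearly independent and $\tau>0$. The feasible points are $(t,\tau,0)$ with $t\ge0$, so $\nu_p=2\tau$. The solution of $A^Ty=(0,1/\tau,0)$ is dual feasible with value at most $1/\tau$, and the sequence $(k\tau^2,\tau,1/k)$ shows that $\nu_d\ge1/\tau$. Thus $\nu_p\nu_d=2$.

These data form a manifold of dimension $5=N-3$. The matrices form a manifold of dimension $4=mn-2$, and of dimension $3=mn-3$ for each fixed $b\ne0$. All three bounds of Theorem~\ref{thm:main}(a) are therefore attained by instances with a gap.
\end{example}

\begin{example}[Codimension four]\label{ex:four}
Let $Q\subseteq\R^3$ be the second-order cone. Take $n=2$, $m=5$, $\kappa(x)=|x_2|$, $M=Q\times\R_+^2$, $\rho=\dist(\cdot,M)$, and $\sigma=0$, so that $N=15$. We specify the data through the residual $w(x)=b-Ax$. In both families below, $\alpha,\gamma,\tau>0$, and $y=(0,0,0,-1/(\gamma\tau),0)$ is dual feasible with value $1/\tau$.

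First let
\[
w(x)=\big(x_1u+x_2u'+u'',\ \ \gamma(x_2-\tau),\ \ \alpha(\tau-x_2)\big),\qquad u\in\inter Q,\quad u',u''\in\R^3.
\]
The primal is feasible, but $w(x)$ never lies in $\inter M$. A dual feasible point has $(A^Ty)_1=0$, which forces its first three entries to vanish. It cannot lie in $\ri\Fscr_d$, because $\ri\Fscr_d=\inter\Fscr_d\subseteq\inter M^\circ$. Hence $\Dscr$ contains a manifold of dimension $12=N-3$.

Next put $r=(1,\cos\theta,\sin\theta)$ and $r'=(0,-\sin\theta,\cos\theta)$, and let
\[
w(x)=\big(\ell(x)r+\alpha(x_2-\tau')r',\ \ \gamma(x_2-\tau),\ \ \ell'(x)\big).
\]
Here $\theta\in(0,\pi)$, $\tau'>\tau$, and $\ell$ and $\ell'$ are affine functions whose coefficients of $x_1$ are positive. Feasibility forces $x_2=\tau'$, while the sequence $(k,\tau)$ is asymptotically feasible. Thus $\nu_p\nu_d=\tau'/\tau>1$. The eleven parameters can be recovered smoothly from the data, so $\Gscr$ contains a manifold of dimension $N-4$.
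\end{example}

A family that crosses one of these gap manifolds transversally still meets it after any small translation. The number of parameters in Corollary~\ref{cor:families} therefore cannot be increased.

\subsection{An extendable gauge with a large gap set}

The next example shows that semialgebraicity cannot be dropped from the first case of Theorem~\ref{thm:main}(d).

\begin{example}[Codimension close to three]
Let $n=5$, $m=3$, $\rho=|\cdot|$, and $\sigma=0$, so that $N=18$. Given $\epsilon\in(0,1)$, we construct an extendable gauge for which $\Gscr$ has Hausdorff dimension at least $N-3-\epsilon$.

There is a function $\vartheta\colon[0,1]\to[0,1]$, H\"older continuous with some exponent $\gamma$, whose graph has dimension greater than $2-\epsilon$ \cite{bu}. The graph carries a Frostman measure of exponent $2-\epsilon>1$ \cite[chapter 8]{mattila}, and this measure vanishes on lines. By deleting small intervals around the rationals, we obtain a compact nowhere dense set $\Theta\subseteq[0,1]$ such that the graph $\Gamma$ of $\vartheta$ over $\Sigma:=\vartheta^{-1}(\Theta)$ has positive measure. Thus $\dim\Gamma\ge2-\epsilon$.

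Put $u(\theta)=(\cos\theta,\sin\theta)$ and $v(\theta)=(\sin\theta,-\cos\theta)$. Define a curve $p\colon[-1,2]\to\R^2$ by $p(0)=0$ and $p'(\theta)=c_0\dist(\theta,\Theta)^{2/\gamma}u(\theta)$. For small $c_0>0$,
\begin{equation}\label{eq:flat}
|p(\vartheta(s))-p(\vartheta(s'))|\le\tfrac12(s-s')^2\qquad(s,s'\in\Sigma).
\end{equation}
Let $P$ be the convex hull of the curve, and let $\theta\in[0,1]$. Because $\Theta$ is nowhere dense, $p(\theta)$ is the unique maximizer of $\ip{v(\theta)}\cdot$ on $P$. The directions of the secants from $p(\theta)$ converge to $\pm u(\theta)$, so the normal cone of $P$ at that point is $\R_+v(\theta)$.

Write $x=(x_0,x_1,x_2,\xi)\in\R^3\times\R^2$. For $(s,\theta)\in\Gamma$, set
\[
\lambda_s(x):=-s^2x_0+2sx_1-x_2,\qquad\pi_s(x):=\xi-x_0p(\theta),\qquad d_s:=(1,s,s^2,p(\theta)).
\]
Define $\kappa:=\kappa_0+\delta_K$, where
\[
\kappa_0:=\max_{s\in\Sigma}\,\max\{0,\ 2\lambda_s,\ \lambda_s+|\pi_s|\},\qquad K:=\{x\mid x_0\ge0,\ \xi\in x_0P\}.
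\]
Since $\lambda_{s'}(d_s)=-(s-s')^2$, inequality \eqref{eq:flat} shows that $2\lambda_{s'}$ and $\lambda_{s'}+|\pi_{s'}|$ are negative at $d_s$ for $s'\ne s$. Hence $\kappa(d_s)=0$, and the rule for differentiating a maximum over a compact set gives
\[
\kappa_0'(d_s;\cdot)=\max\{0,\ 2\lambda_s,\ \lambda_s+|\pi_s|\}.
\]

Let $Ax=b$ be obtained by applying any invertible $3\times3$ matrix to the system
\[
\ip{v(\theta)}{\pi_s(x)}=0,\qquad
\lambda_s(x)-c\ip{u(\theta)}{\pi_s(x)}=a,\qquad
x_1-sx_0-c'\ip{u(\theta)}{\pi_s(x)}=a',
\]
where $a>0$, $0<c<1$, and $a',c'\in\R$. The feasible set is a half-line with direction $d_s$, on which $\pi_s=0$ and $\lambda_s=a$. Thus $\nu_p=2a$. The left-hand side of the second equation is at most $\kappa(x)$, so the dual is feasible.

For any dual feasible $y$, the vector $q:=A^Ty/\kappa^\circ(A^Ty)$ lies in
\[
\partial\kappa(d_s)=\partial\kappa_0(d_s)+\R_+\pi_s^Tv(\theta).
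\]
Choose a solution $x$ of $Ax=b$ with $\ip{u(\theta)}{\pi_s(x)}=-a/(1+c)$. Then
\[
1/\kappa^\circ(A^Ty)\le\ip qx\le\kappa_0'(d_s;x)=2a/(1+c),
\]
and so $\nu_p\nu_d\ge1+c$.

The data depend on $(s,\theta)\in\Gamma$ and on thirteen further parameters that range over an open set. All of these are locally Lipschitz functions of $(A,b)$. Indeed, the coordinates $(x_0,\xi)$ map $\ker A$ bijectively onto the span of $(1,p(\theta))$ and $(0,u(\theta))$. This determines $\theta$, then $d_s$ and $s$, and then the remaining parameters by linear algebra. Therefore $\dim\Gscr\ge13+\dim\Gamma\ge N-3-\epsilon$.
\end{example}

\subsection{Nonnegative convex functions}

\begin{example}[Codimensions two and three]\label{ex:persp}
In each of the following cases $\sigma=1$ and $\inf f=1$, so that $(y,\alpha,\mu)=(0,1,0)$ is dual feasible with value one.
\begin{enumerate}[(i)]
\item Let $f(x)=\max\{1,2-\sqrt{x_1x_2}\}$ with domain $\R_+^2$, and let $g=\delta_{\{0\}}$ on $\R$. For $A=(0,a)$ with $a\neq0$ and $b=0$, we have $\nu_p=2$, while the sequence $(k,1/k)$ gives $\nu_d=1$. Thus $\Gscr$ has dimension $1=N-2$.
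\item Let $f(x)=\max\{1,x_2\}$ on $\R^2$, and let $g=\delta_Q$. In the notation of Example~\ref{ex:four}, take $w(x)=\ell(x)r+\alpha(x_2-\tau)r'$ with $\tau>1$. Then $\nu_p=\tau$, while the sequence $(k,0)$ gives $\nu_d=1$. Thus $\Gscr$ has dimension $6=N-3$ for a finite objective.
\item Let $f\equiv1$ on $\R$, let $g=\delta_{\R^2_+}$, and take $w(x)=(0,\,ax+a')$ with $a>0$. The residual never lies in the interior of $\R^2_+$. Dual feasibility forces $y_2=0$, whereas the dual constraint set has nonempty interior, on which $y<0$. Thus $\Dscr$ has dimension $2=N-2$ for a finite objective.
\end{enumerate}
\end{example}

\section{Discussion}

Two properties of the objective govern the size of the gap set. Positive homogeneity raises the codimension from two to three, because it forces a primal and a dual feasible point to pair nontrivially. Extendability removes almost all of the remaining gaps, and gains a further full dimension in the cases of Theorem~\ref{thm:main}(d). The constraint function plays no comparable role. By Theorem~\ref{thm:main}(b), almost every gap in codimension three arises because a directional derivative of $\kappa$ exceeds the support function of its subdifferential.

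Our results concern optimal values and do not assert that they are attained. They also allow every entry of $A$ to vary, and a family of structured operators may lie entirely within $\Gscr$. It would be useful to know which classes of structured operators obey the same bounds.

\appendix

\section{Proof of Lemma~\ref{lem:fubini}}\label{app:fubini}

Both parts are immediate if $j\le0$ or $k\le0$, so assume that $j,k\ge1$.

Part (a). It suffices to take $X=[0,1]^j$. Cover $Y$ by sets $Y_i$ of diameter at most $r_i\in(0,1)$, with $\sum_ir_i^k$ as small as desired. Each $X\times Y_i$ is covered by $O(r_i^{-j})$ sets of diameter $O(r_i)$. The $(j+k)$th powers of all these diameters sum to $O(\sum_ir_i^k)$.

Part (b). Lipschitz maps extend to the whole space, so it suffices to treat the part of $B$ in the image of $\alpha\times\beta$, where $\alpha$ and $\beta$ are Lipschitz maps on $\R^j$ and $\R^k$. The set $B':=(\alpha\times\beta)^{-1}(B)$ is Lebesgue measurable, because analytic sets are. By the area formula \cite[3.2.3]{federer}, the Jacobian $J\beta$ vanishes almost everywhere on each section of $B'$. By Fubini's theorem, $J(\alpha\times\beta)=J\alpha\cdot J\beta$ vanishes almost everywhere on $B'$. A second application of the area formula shows that the image of $B'$ is $(j+k)$-negligible. \qed

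\section{Measurability of the exceptional sets}\label{app:meas}

Consider the following statements from the proof of Theorem~\ref{thm:main}(b): $\omega\in\Cscr$; both problems are feasible; $\Lambda$ is surjective; one of the spaces $F(z)$, $G(d)$, $P(y)$, $E(e)$ contains a given vector; one of these spaces has dimension at least $r$. Each asserts the existence of finitely many vectors that satisfy a Borel condition, and so defines an analytic set. The map $\Phi$ is the restriction of a Borel map.

For $\omega\in\Cscr$, the inclusion $v\in\partial h_d(z)$ says that $v\in G(d)$ and that there is no $z'\in K^\circ\cap d^\perp$ with $\ip v{z'-z}>0$. The triples $(d,z,v)$ for which such a $z'$ exists form the projection of a $\sigma$-compact set, and hence a Borel set. The inclusion is therefore an analytic condition, and so is $\dim L_{h_d}(z)\ge2$. The same argument applies to the conditions $L_{\varphi_e}(y)\ne\{0\}$ and $L_{\chi_d}(z)\ne\{0\}$. There one uses the closed epigraphs of $\varphi$ and $\chi$, and treats the Borel quantities $\varphi(y)$ and $\chi(z)$ as parameters.

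The sets in Steps 1 and 2 of that proof are thus finite Boolean combinations of analytic sets, and the set $B$ in the proof of Theorem~\ref{thm:persp} is analytic.

\end{document}
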